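\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Minimax Acceleration of Stochastic Gradient Methods\\ on Testing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex stochastic optimization when one parameter fits the whole data distribution and each observation is used for a single gradient. The testing loss of stochastic gradient descent is then $O(1/T)$, which cannot be improved in general. We show that faster rates are governed by a sequence of widths, which measure how close the gradients \emph{at one point} are to a low-rank family with bounded leverage. The approximating subspace is unknown and may change with the point. For every prescribed decay of the widths, we determine the minimax testing loss up to one logarithmic factor. A single algorithm attains all these rates up to polylogarithmic factors, without knowing the widths or seeing the observations. The lower bound holds even for algorithms that choose and reuse their observations. If gradients have $s$ derivatives in a $p$-dimensional latent variable, the minimax exponent of $1/T$ is $\max\{1,(4s+p)/(2s+2p)\}$. It becomes $(4s+p)/(2s+p)$ when these derivatives are controlled by the current loss. No bound depends on the number of parameters.
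\end{abstract}

\section{Introduction}

Models with many parameters often fit their training data exactly. When labels are noiseless and the model is rich enough, a single parameter fits every observation that could ever be drawn. In this population interpolation regime, averaged stochastic gradient descent (SGD) with a constant step-size reaches a testing loss of order $1/T$ after $T$ observations \citep{srebro2010,vaswani2019}.

On a finite training set one can go faster. \citet{raj2020} write interpolation as a projection problem and obtain rates of order $1/T^2$ by accelerated dual coordinate ascent. They also see gains on testing data in their experiments, and they ask whether any improvement can be proved at the population level. There are two obstacles. Dual methods revise the multiplier of an observation each time it comes back, whereas a fresh observation never comes back. Moreover, without further structure no learning rule beats $1/T$ \citep{woodworth2021}.

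This leads to the question of the present paper: what structure in the data allows a stochastic gradient method to accelerate on the \emph{testing} loss, and by exactly how much?

Formally, we minimize
\[
F(\theta)=\E_{\xi\sim P}\,[f_\xi(\theta)],\qquad \theta\in\R^d,
\]
where the losses $f_\xi$ are non-negative, convex and $L$-smooth, and $F$ vanishes at a point of norm at most $R$. At each step the algorithm picks $\theta$ and receives $\nabla f_\xi(\theta)$ for a fresh $\xi$, and nothing else. Our contributions are the following.

\begin{itemize}
\item[(a)] Suppose that, at each $\theta$ separately, the map $\xi\mapsto\nabla f_\xi(\theta)$ is within mean squared error $\sigma^2+\nu LF(\theta)$ of a low-rank map with leverage at most $r$. We give an algorithm whose testing loss is, up to a factor $\log T$,
\begin{equation}\label{eq:intro}
\frac{rLR^2}{T^2}+\frac{\sigma R}{\sqrt T}+\frac{\nu LR^2}{T}.
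\end{equation}
Only the approximation error acts as noise, although the subspace moves with $\theta$.
\item[(b)] A version that knows only $L$, $R$ and $T$ attains the best trade-off in Eq.~\eqref{eq:intro}, as well as the rate of SGD, up to polylogarithmic factors.
\item[(c)] This trade-off is minimax optimal for \emph{every} non-increasing dependence of $\sigma$ and $\nu$ on $r$, even among algorithms that may choose $\xi$ and query it repeatedly.
\item[(d)] We deduce the minimax exponents for losses whose gradients have $s$ derivatives in a $p$-dimensional latent variable. With an absolute bound on these derivatives, the exponent exceeds that of SGD if and only if $s>p/2$. With a relative bound, it always does.
\end{itemize}

Our bounds count observations, or equivalently gradient evaluations. One step of our method costs more than one step of SGD (see Section~\ref{sec:alg}).

\subsection{Related work}

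\paragraph{General convex losses.}
With gradient variance at most $\sigma^2$, the optimal rate is $LR^2/T^2+\sigma R/\sqrt T$ \citep{lan2012}. Under interpolation alone it is $LR^2/T$, and minibatches reduce the number of rounds but not the number of observations \citep{woodworth2021}. Under interpolation, both rates correspond to $r=1$ in Eq.~\eqref{eq:intro}. \citet{vaswani2019} accelerate under strong growth, which bounds the whole noise by a multiple of $\|\nabla F\|$. We make no such assumption.

\paragraph{Linear models and preconditioning.}
Single-pass acceleration is known for least-squares \citep{jain2018,varre2022,ferbach2025} and for generalized linear prediction \citep{chen2026}. These analyses rely on a fixed data covariance matrix. Adaptive preconditioners also benefit from low-rank gradients \citep{duchi2011,kovalev2026}, when that structure is shared along the trajectory. In our setting, the gradients may span a new subspace at every point.

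\paragraph{Finite sums and structured data.}
Accelerated variance reduction \citep{allenzhu2017} is nearly optimal for finite sums \citep{woodworth2016}. \citet{arjevani2020} dispense with indices by counting repeated oracle answers, which needs a finite support. \citet{hofmann2015} share stored gradients between neighboring observations, and \citet{bietti2017} treat random perturbations of a known finite data set. Closest to Section~\ref{sec:smooth}, \citet{jadbabaie2020} exploit smoothness in the data for strongly convex empirical risk minimization, by local polynomial regression of gradients evaluated on a grid. These last three methods need the observations or their indices. To our knowledge, the population rates proved here were not known even with such access.

\paragraph{Tools.}
Our query points are coupled to an epoch average as in \citet{allenzhu2017} and \citet{zhou2018}, and the inner loop is a form of dual averaging \citep{nesterov2009}. Entropy-like penalties similar to ours appear in parameter-free online learning \citep{jacobsen2022}. The leverage condition and its use in Lemma~\ref{lem:rec} come from the study of random least-squares by \citet{cohen2013}. The lower bound adapts the smoothed maxima of \citet{guzman2015} and the random directions of \citet{woodworth2016}.

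\section{Optimization Algorithms for Infinite Data}

All norms are Euclidean, $\B=\{\theta\in\R^d:\|\theta\|\leqslant R\}$, and $D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$. We assume the following.
\begin{itemize}
\item Losses: each $f_\xi:\R^d\to[0,\infty)$ is convex with an $L$-Lipschitz gradient, $f_\xi(\theta)$ is measurable in $\xi$, and $F$ is finite.
\item Data: the observations are independent with distribution $P$, on an arbitrary measurable space.
\item Interpolation: we write $F^\star=F(\theta^\star)=\min_{\B}F$. The interpolation regime is $F^\star=0$, but the upper bounds of this section also allow $F^\star>0$.
\end{itemize}

\subsection{From low rank to gradient widths}

For an integer $r\geqslant1$, an \emph{$r$-frame} is a measurable map $\varphi$ from observations to some Euclidean space such that
\[
\E[\varphi(\xi)\varphi(\xi)^\top]=I\qquad\text{and}\qquad\|\varphi(\xi)\|^2\leqslant r\ \text{ for all }\xi .
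\]
Taking traces shows that its dimension is at most $r$. The \emph{$r$-th gradient width} at $\theta$ is defined by
\[
W_r(\theta)^2=\inf_{\varphi,V}\ \E\,\|\nabla f_\xi(\theta)-V\varphi(\xi)\|^2,
\]
where $\varphi$ ranges over $r$-frames and $V$ over matrices. Both may depend on $\theta$ in any way. We say that the problem is of \emph{type} $(r,\sigma,\nu)$, with $\sigma,\nu\geqslant0$, if
\begin{equation}\label{eq:type}
W_r(\theta)^2\leqslant\sigma^2+\nu LF(\theta)\qquad\text{for all }\theta\in\B .
\end{equation}
A problem has many types. The frame $\varphi\equiv1$ shows that $W_1^2$ is at most the variance of the gradient, and every problem is of type $(1,0,2)$. If $P$ is uniform on $n$ points, then $W_n=0$. The cases of interest are those where $P$ is continuous and the widths decay gradually. To a type we attach the rate
\[
\Phi_T(r,\sigma,\nu)=\min\Big\{\frac{LR^2}{T},\ \frac{rLR^2}{T^2}+\frac{\sigma R}{\sqrt T}+\frac{\nu LR^2}{T}\Big\}.
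\]

The bound on $\|\varphi\|$ cannot be replaced by a bound on the rank. In dimension one, let the loss be $\frac L2(\theta-\theta^\star)^2$ with probability $1/(2T)$ and zero otherwise, where $\theta^\star=\pm R$ has a random sign. With probability at least $1/2$ no observation is informative, so every method has expected loss at least $LR^2/(8T)$.

\subsection{Acceleration with adjustable multipliers}\label{sec:alg}

A gradient $g=\nabla f_\xi(x)$ defines a \emph{cut} $\ell(z)=g^\top(z-x)$, which is non-positive at every zero of $f_\xi$. Algorithm~\ref{alg:main} runs $K$ epochs of $m$ steps and stores the cuts of the previous epoch. For $\delta\in(0,1/20]$, set
\[
\Lambda=1+\log(mK),\qquad a_k=\frac{\delta k}{64L},\qquad B_k=(1-10\delta)\sum_{j=1}^{k-1}a_j .
\]
Let $\rho$ be the even convex function with $\rho(0)=0$ and $\rho'(u)=\min\{\log(1+u),\Lambda\}$ for $u\geqslant0$. The stored cuts define two convex penalties: $U_1=S_1=0$ and, for $k\geqslant2$,
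\begin{equation}\label{eq:pen}
U_k(z)=\frac{\delta}{\Lambda}\sum_{j=1}^m\varepsilon_{k-1,j}\,\rho\Big(\frac{\ell_{k-1,j}(z)}{\varepsilon_{k-1,j}}\Big),
\qquad
S_k(z)=\frac{\delta}{m}\sum_{j=1}^m|\ell_{k-1,j}(z)|,
\end{equation}
where $\varepsilon_{k,j}=\|g_{k,j}\|^2/L$. Terms with a zero gradient are omitted.

\begin{algorithm}[h]
\caption{Accelerated dual averaging with stored cuts}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0\in\B$, $m$, $K$, $\delta$. Set $y_1=w_1=\theta_0$.
\FOR{$k=1,\dots,K$}
\FOR{$t=1,\dots,m$}
\STATE $\Psi_{k,t}(z)=\frac12\|z-w_k\|^2+a_k\big[U_k(z)+tS_k(z)+\sum_{j<t}\ell_{k,j}(z)\big]$.
\STATE $z_{k,t}=\argmin_{\B}\Psi_{k,t}$ and $x_{k,t}=(B_ky_k+a_kz_{k,t})/(B_k+a_k)$.
\STATE Receive $g_{k,t}=\nabla f_{\xi_{k,t}}(x_{k,t})$ and set $\ell_{k,t}(z)=g_{k,t}^\top(z-x_{k,t})$.
\ENDFOR
\STATE $w_{k+1}=\argmin_{\B}\,(\Psi_{k,m}+a_k\ell_{k,m})$ and $y_{k+1}=\frac1m\sum_{t=1}^mx_{k,t}$.
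\ENDFOR
\STATE \textbf{Output:} $y_{K+1}$.
\end{algorithmic}
\end{algorithm}

The penalties play the role of dual variables. By optimality, $z_{k,t}$ is the projection on $\B$ of
\[
w_k-a_k\sum_{j<t}g_{k,j}-a_k\sum_{j=1}^m\lambda_jg_{k-1,j}\qquad\text{for some }|\lambda_j|\leqslant2\delta .
\]
The weight of each stored gradient is thus revised at every step, within a narrow range. When the widths are small, a fresh gradient is nearly a combination of stored ones with small coefficients. The multipliers $\lambda_j$ absorb this combination, and only the remainder perturbs the iterate. The revised weights stay positive, so the aggregated cut remains valid for all interpolators. The algorithm never computes a frame.

\begin{proposition}\label{prop:main}
Suppose that the problem is of type $(r,\sigma,\nu)$, that $m\geqslant4r\Lambda/\delta^2$, and that $\nu K\leqslant1/2$. Then, for every $\theta\in\B$,
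\begin{equation}\label{eq:main}
\E F(y_{K+1})\leqslant(1+28\delta)F(\theta)+\frac{128L\|\theta-\theta_0\|^2}{\delta mK^2}+\frac{\delta K\sigma^2}{L}.
\end{equation}
For $K=1$, the bound holds for every problem and every $m$, without the last term.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. Regarding cost, each minimizer lies in the span of $w_k$, the running sum of gradients, and the $m$ stored gradients. A step therefore takes $O(md)$ amortized operations, plus the solution of an explicit strongly convex problem in at most $m+2$ variables. We assume that this problem is solved exactly.

\subsection{Adapting to the widths}

For a fixed budget $mK$, the type only enters through the choice of $m$. Epochs that are too short may be unstable, but the iterates stay in $\B$. Epochs that are too long are slow, but Eq.~\eqref{eq:main} with $\theta=\theta_0$ shows that they nearly preserve the loss of the starting point. We can therefore try all epoch lengths in increasing order and keep the last output, with no validation step.

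\begin{algorithm}[h]
\caption{Adaptive version}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T\geqslant3$. Set $J=\lceil\log_2T\rceil$, $I=\lfloor\log_2(T/J)\rfloor$, $\delta=1/(28J)$ and $\hat\theta=0$.
\FOR{$i=0,\dots,I$}
\STATE Replace $\hat\theta$ by the output of Algorithm~\ref{alg:main} with $\theta_0=\hat\theta$, $m=2^i$, $K=2^{I-i}$ and $\delta$.
\ENDFOR
\STATE \textbf{Output:} $\hat\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for $T\geqslant3$, the following bounds are reached with at most $T$ stochastic gradients.
\begin{itemize}
\item[(i)] Given a type $(r,\sigma,\nu)$ of the problem, Algorithm~\ref{alg:main} can be tuned so that its output $\hat\theta$ satisfies
\[
\E F(\hat\theta)\leqslant3F^\star+C\log(T)\,\Phi_T(r,\sigma,\nu).
\]
If $\sigma=0$, this holds from any $\theta_0\in\B$ with $R$ replaced by $\|\theta^\star-\theta_0\|$ in $\Phi_T$.
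\item[(ii)] Simultaneously for all types $(r,\sigma,\nu)$ of the problem, Algorithm~\ref{alg:adapt} satisfies
\[
\E F(\hat\theta)\leqslant3F^\star+C\log^6(T)\,\Phi_T(r,\sigma,\nu).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:thm}.

\subsection{Baseline: algorithms that choose their data}

We compare our method with a much larger class. An \emph{active} algorithm is randomized, knows $P$, and makes $T$ adaptive queries $(\xi,\theta)$ of its choice, with $\theta\in\R^d$. Each query returns $f_\xi(\theta)$ and $\nabla f_\xi(\theta)$. This covers multiple passes over a sample, variance reduction, importance sampling and quadrature.

\begin{theorem}\label{thm:lower}
Let $(\sigma_r)_{r\geqslant1}$ and $(\nu_r)_{r\geqslant1}$ be non-negative and non-increasing, and let $T\geqslant1$. There is a distribution over problems with $F^\star=0$, each of type $(r,\sigma_r,\nu_r)$ for all $r$, on which every active algorithm satisfies
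\[
\E F(\hat\theta)\geqslant c\,\inf_{r\geqslant1}\Phi_T(r,\sigma_r,\nu_r).
\]
The constant $c>0$ is universal, and the dimension $d$ may depend on $T$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the dimension-free minimax rate of every such class up to a factor $\log T$. In the worst case, seeing, choosing and reusing the observations gains at most this factor.

\section{Losses That Are Smooth in the Data}\label{sec:smooth}

We now apply these results when observations are generated from a latent variable $\xi\in[0,1]^p$, whose density lies between $1/b$ and $b$. The algorithm does not see $\xi$, so $p$ is an intrinsic dimension and no parameterization of the data has to be known. For an integer $s\geqslant1$, suppose that $\xi\mapsto\nabla f_\xi(\theta)$ is in the Sobolev space $W^{s,2}$, and let
\[
\mathcal N_s(\theta)=\sum_{|\beta|=s}\int_{[0,1]^p}\|\partial_\xi^\beta\nabla f_\xi(\theta)\|^2\,d\xi .
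\]
We consider two classes of problems with $F^\star=0$, for a constant $H>0$.

\paragraph{Absolute smoothness:} $\mathcal N_s(\theta)\leqslant H^2L^2R^2$ on $\B$. An example with $s=1$ is the population version of convex feasibility,
\[
f_\xi(\theta)=\tfrac12\,\mathrm{dist}\big(X(\xi)^\top\theta-Y(\xi),\mathcal Y\big)^2,
\]
for Lipschitz maps $X$ and $Y$ and any closed convex set $\mathcal Y$. Smoother features and penalties give larger $s$.

\paragraph{Relative smoothness:} $\mathcal N_s(\theta)\leqslant H^2LF(\theta)$ on $\B$. An example is a mixture $f_\xi=\sum_j\omega_j(\xi)h_j$ of any finite number of non-negative convex tasks, with a common zero in $\B$ and an $L$-smooth sum. Suppose that the weights lie in $[1/2,1]$ and have derivatives of order $s$ bounded by one. Separating positive and negative coefficients and using Eq.~\eqref{eq:smooth} below gives $\|\partial^\beta_\xi\nabla f_\xi\|^2\leqslant4L\sum_jh_j\leqslant8LF$.

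\begin{theorem}\label{thm:sobolev}
Define, for the absolute and the relative class respectively,
\[
\alpha=\max\Big\{1,\frac{4s+p}{2s+2p}\Big\}\qquad\text{and}\qquad\alpha=\frac{4s+p}{2s+p}.
\]
For $T\geqslant3$, on every problem in the class, Algorithm~\ref{alg:adapt} satisfies $\E F(\hat\theta)\leqslant C\log^6(T)LR^2/T^\alpha$. A tuned Algorithm~\ref{alg:main} satisfies the same bound with a single logarithm. Conversely, every active algorithm has $\E F(\hat\theta)\geqslant cLR^2/T^\alpha$ on some problem in the class. The constants $c,C>0$ depend only on $s,p,b,H$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. For $s=p=1$ the two rates are $T^{-5/4}$ and $T^{-5/3}$, and both exponents tend to $2$ as $s$ grows. In the absolute class, acceleration begins at the Sobolev embedding threshold $s=p/2$. In the relative class, the rate is the product of the SGD rate $1/T$ and the classical non-parametric rate $T^{-2s/(2s+p)}$.

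\paragraph{Linear convergence.}
Under quadratic growth with condition number $\kappa$, the standard guarantee for SGD halves the loss with $O(\kappa)$ observations. Relative smoothness of any order lowers this exponent.

\begin{corollary}
In the relative class, suppose that $F(\theta)\geqslant\frac{L}{2\kappa}\mathrm{dist}(\theta,\Theta^\star)^2$ on $\B$, where $\kappa\geqslant1$ and $\Theta^\star$ is the set of zeros of $F$ in $\B$. Then restarting Algorithm~\ref{alg:main} halves the expected testing loss every $O\big((\kappa\log2\kappa)^{(2s+p)/(4s+p)}\big)$ observations.
\end{corollary}

\begin{proof}
The type used for this class in Appendix~\ref{app:smooth} has $\sigma=0$. Apply Theorem~\ref{thm:upper}(i) with the point of $\Theta^\star$ closest to $\theta_0$. This gives $\E F(\hat\theta)\leqslant2C\kappa\log(T)T^{-\alpha}F(\theta_0)$, and it remains to choose $T$.
\end{proof}

\section{Conclusion}

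Acceleration on testing data is possible for general smooth convex losses, and gradient widths determine its minimax rate up to a logarithm. Several questions remain. (1) Can the logarithmic factors be removed? (2) Can the same rates be reached with $O(d)$ operations per step? (3) Which widths are appropriate for $\ell_p$-norms and other mirror maps? Lemma~\ref{lem:rec} uses the Euclidean structure. (4) Far from interpolation, what is the minimax \emph{excess} loss? Our bounds are only multiplicative in $F^\star$.

\appendix

\section{Upper Bounds}\label{app:upper}

We use two standard inequalities for a non-negative convex $L$-smooth function $f$ on $\R^d$:
\begin{equation}\label{eq:smooth}
\|\nabla f(x)\|^2\leqslant2Lf(x),\qquad\|\nabla f(x)-\nabla f(y)\|^2\leqslant2LD_f(x,y).
\end{equation}
All iterates lie in $\B$, and $\sup_\B f_\xi$ is integrable, so the expectations below are finite.

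\subsection{Two auxiliary lemmas}

The first lemma writes a fresh gradient as a combination of older ones. We denote by $\E_\xi$ the expectation over $\xi$ alone.

\begin{lemma}\label{lem:rec}
Fix a point $y$, an $r$-frame $\varphi$ and a matrix $V$, and let $q_\xi=\nabla f_\xi(y)-V\varphi(\xi)$. Let $\xi_1,\dots,\xi_m,\xi$ be independent with distribution $P$. There are coefficients $c_j=c_j(\xi_1,\dots,\xi_m,\xi)$ such that:
\begin{itemize}
\item[(i)] $|c_j|\leqslant2r/m$ and $\E_\xi[c_j^2]\leqslant4r/m^2$;
\item[(ii)] $\E_\xi\|\sum_jc_jv_j\|^2\leqslant\frac2m\sum_j\|v_j\|^2$ for all vectors $v_j$ that do not depend on $\xi$;
\item[(iii)] $\E\|\nabla f_\xi(y)-\sum_jc_j\nabla f_{\xi_j}(y)\|^2\leqslant6\,\E\|q_\xi\|^2+2re^{-m/(8r)}LF(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z$ have rows $\varphi(\xi_j)^\top$, and let $\Sigma=Z^\top Z/m$. This is an average of $m$ independent positive semidefinite matrices with mean $I$, norm at most $r$ and size at most $r$. By the matrix Chernoff inequality \citep[Theorem~1.1]{tropp2012}, the event $\Sigma\succcurlyeq I/2$ fails with probability at most $r(2/e)^{m/(2r)}\leqslant re^{-m/(8r)}$. Set $c=Z\Sigma^{-1}\varphi(\xi)/m$ on this event, and $c=0$ otherwise.

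On the event, $|c_j|\leqslant2r/m$ and $\E_\xi[cc^\top]=Z\Sigma^{-2}Z^\top/m^2$. The diagonal entries of this matrix are at most $4r/m^2$. Its non-zero eigenvalues are those of $\Sigma^{-1}/m$, which are at most $2/m$. This proves (i) and (ii).

On the event we also have $\sum_jc_j\varphi(\xi_j)=\varphi(\xi)$, so the vector in (iii) equals $q_\xi-\sum_jc_jq_{\xi_j}$. By (ii), it contributes at most $(2+4)\E\|q_\xi\|^2$. Off the event, which is independent of $\xi$, the vector equals $\nabla f_\xi(y)$, and Eq.~\eqref{eq:smooth} applies.
\end{proof}

The second lemma bounds the cost of a small change in one multiplier.

\begin{lemma}\label{lem:scalar}
Let $\gamma>0$, $|c|\leqslant\gamma/2$ and $1+|u|\leqslant e^\Lambda/2$. Then, for all $u'\in\R$,
\[
c(u-u')-\gamma D_\rho(u',u)\leqslant c^2(1+|u|)/\gamma .
\]
\end{lemma}

\begin{proof}
Let $w=1+|u|$. On $(u-w,u+w)$ we have $\rho''(u')=1/(1+|u'|)\geqslant1/(2w)$. Hence $|\rho'(u\pm w)-\rho'(u)|\geqslant1/2$. The left-hand side is concave in $u'$, with a non-negative derivative at $u-w$ and a non-positive derivative at $u+w$. Its maximum is thus attained between these points. There it is at most $|c||u'-u|-\gamma(u'-u)^2/(4w)\leqslant c^2w/\gamma$.
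\end{proof}

\subsection{Stability of one epoch}

Define the non-negative quantities
\[
\bar F_k=\frac1m\sum_t\E F(x_{k,t}),\qquad
P_k=\frac1m\sum_t\E D_F(y_k,x_{k,t}),\qquad
Q_k=\frac1m\sum_t\E D_F(x_{k,t},y_{k+1}).
\]
Since $y_{k+1}$ is the average of the $x_{k,t}$, we have
\begin{equation}\label{eq:jensen}
\bar F_k=\E F(y_{k+1})+Q_k .
\end{equation}
The cost of one step, and its average net of the penalty $S_k$, are
\begin{align*}
\Gamma_{k,t}&=\sup_{z'\in\R^d}\Big\{a_kg_{k,t}^\top(z_{k,t}-z')-\tfrac12\|z'-z_{k,t}\|^2-a_kD_{U_k}(z',z_{k,t})\Big\},\\
X_k&=\frac1m\sum_t\E\big[\Gamma_{k,t}-a_kS_k(z_{k,t})\big].
\end{align*}

\begin{lemma}\label{lem:stab}
For $k\leqslant2$ and any problem, $X_k\leqslant\delta a_k\bar F_k$. Under the assumptions of Proposition~\ref{prop:main}, for $3\leqslant k\leqslant K$,
\[
X_k\leqslant La_k^2(8P_k+32P_{k-1}+16Q_{k-1})+24a_k^2\sigma^2+4\delta a_{k-1}\bar F_{k-1}+\delta a_{k-2}\bar F_{k-2}.
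\]
\end{lemma}

\begin{proof}
We always have $\Gamma_{k,t}\leqslant\frac12a_k^2\|g_{k,t}\|^2\leqslant La_k^2f_{\xi_{k,t}}(x_{k,t})$. Since $La_k\leqslant\delta$ for $k\leqslant2$, the first claim follows.

Let $k\geqslant3$. Condition on all observations before epoch $k-1$, so that $y=y_{k-1}$ is fixed. Choose $\varphi$ and $V$ that attain $W_r(y)^2$ up to an arbitrarily small error, which we omit. They serve only to bound conditional expectations that do not involve them, so no measurable selection is needed.

Fix $t$. Write $a,z,g,\xi$ for $a_k,z_{k,t},g_{k,t},\xi_{k,t}$, and $g_j,\ell_j,\varepsilon_j,\xi_j$ for the quantities of epoch $k-1$. Let $c_j$ be given by Lemma~\ref{lem:rec}, and let $e=g-\sum_jc_jg_j$.

\emph{Step 1: the penalties absorb $\sum_jc_jg_j$.}
Ignore the indices with $g_j=0$. Put $\pi_j=\varepsilon_j+|\ell_j(z)|$ and $\J=\{j:\pi_j\leqslant\varepsilon_j\exp(\Lambda)/2\}$. This set does not depend on $\xi$. With $u_j=\ell_j(z)/\varepsilon_j$ and $u_j'=\ell_j(z')/\varepsilon_j$,
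\[
g_j^\top(z-z')=\varepsilon_j(u_j-u'_j),\qquad D_{U_k}(z',z)\geqslant\frac\delta\Lambda\sum_{j\in\J}\varepsilon_jD_\rho(u'_j,u_j).
\]
Since $|c_j|\leqslant2r/m\leqslant\delta/(2\Lambda)$, Lemma~\ref{lem:scalar} applies to each $j\in\J$ with $\gamma=\delta/\Lambda$. The rest of $g$ is $e+\sum_{j\notin\J}c_jg_j$, which we bound using the quadratic term. This gives
\[
\Gamma_{k,t}\leqslant a^2\|e\|^2+a^2\Big\|\sum_{j\notin\J}c_jg_j\Big\|^2+\frac{a\Lambda}{\delta}\sum_{j\in\J}c_j^2\pi_j .
\]
By Lemma~\ref{lem:rec}(i) and $m\geqslant4r\Lambda/\delta^2$, the expectation over $\xi$ of the last term is at most $\frac{a\delta}m\sum_{j\in\J}\pi_j$. For $j\notin\J$, we have $\|g_j\|^2=L\varepsilon_j\leqslant2L\exp(-\Lambda)\pi_j$. By Lemma~\ref{lem:rec}(ii) and $4aL\exp(-\Lambda)\leqslant\delta$, the expectation over $\xi$ of the middle term is at most $\frac{a\delta}m\sum_{j\notin\J}\pi_j$. Therefore
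\begin{equation}\label{eq:step1}
\E_\xi\Gamma_{k,t}-aS_k(z)\leqslant a^2\,\E_\xi\|e\|^2+\frac{a\delta}m\sum_j\varepsilon_j .
\end{equation}
By Eq.~\eqref{eq:smooth}, the last term has total expectation at most $2\delta a_k\bar F_{k-1}\leqslant4\delta a_{k-1}\bar F_{k-1}$.

\emph{Step 2: the remainder.}
Write $e=e_1+e_2+e_3+e_4$, where
\begin{align*}
e_1&=\nabla f_\xi(x_{k,t})-\nabla f_\xi(y_k),& e_2&=\nabla f_\xi(y_k)-\nabla f_\xi(y),\\
e_3&=\nabla f_\xi(y)-\textstyle\sum_jc_j\nabla f_{\xi_j}(y),& e_4&=\textstyle\sum_jc_j\big(\nabla f_{\xi_j}(y)-g_j\big).
\end{align*}
We bound their second moments, in total expectation and averaged over $t$.
\begin{itemize}
\item For $e_1$, Eq.~\eqref{eq:smooth} gives $2LP_k$.
\item For $e_2$, insert $\nabla f_\xi(x_{k-1,j})$ to get $\E_\xi\|e_2\|^2\leqslant4L[D_F(x_{k-1,j},y_k)+D_F(y,x_{k-1,j})]$. Averaging over $j$ gives $4L(Q_{k-1}+P_{k-1})$.
\item For $e_3$, note that $r\leqslant m$ and $m/(8r)\geqslant\Lambda$, so $r\exp(-m/(8r))\leqslant1/K$. Lemma~\ref{lem:rec}(iii), Eq.~\eqref{eq:type} and $\nu\leqslant1/(2K)$ give $6\sigma^2+5L\,\E F(y_{k-1})/K$. By Eq.~\eqref{eq:jensen}, this is at most $6\sigma^2+5L\bar F_{k-2}/K$.
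\item For $e_4$, use Lemma~\ref{lem:rec}(ii), Eq.~\eqref{eq:smooth}, and the independence of $\xi_j$ from $(y,x_{k-1,j})$. This gives $4LP_{k-1}$.
\end{itemize}
Since $\|e\|^2\leqslant4\sum_i\|e_i\|^2$, the average of $\E\|e\|^2$ is at most
\[
L(8P_k+32P_{k-1}+16Q_{k-1})+24\sigma^2+20L\bar F_{k-2}/K .
\]
Insert this in Eq.~\eqref{eq:step1}. Finally, $a_k\leqslant3a_{k-2}$ gives $20La_k^2/K\leqslant\frac{20}{64}\delta a_k\leqslant\delta a_{k-2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

All minima are over $\B$. Let $\Psi^+_{k,t}=\Psi_{k,t}+a_k\ell_{k,t}$. The optimality of $z_{k,t}$ gives, for $z'\in\B$,
\[
\Psi_{k,t}(z')\geqslant\min\Psi_{k,t}+\tfrac12\|z'-z_{k,t}\|^2+a_kD_{U_k}(z',z_{k,t}).
\]
Hence $\min\Psi^+_{k,t}\geqslant\min\Psi_{k,t}+a_k\ell_{k,t}(z_{k,t})-\Gamma_{k,t}$. For $t\geqslant2$ we have $\Psi_{k,t}=\Psi^+_{k,t-1}+a_kS_k$, so $\min\Psi_{k,t}\geqslant\min\Psi^+_{k,t-1}+a_kS_k(z_{k,t})$. Also $\min\Psi_{k,1}\geqslant a_kS_k(z_{k,1})$. Chaining these inequalities and using strong convexity,
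\[
\sum_t\big[a_k\ell_{k,t}(z_{k,t})+a_kS_k(z_{k,t})-\Gamma_{k,t}\big]\leqslant\min\Psi^+_{k,m}\leqslant\Psi^+_{k,m}(\theta)-\tfrac12\|\theta-w_{k+1}\|^2 .
\]
Since $\rho(u)\leqslant\Lambda|u|$, we have $U_k+mS_k\leqslant2\delta\sum_j|\ell_{k-1,j}|$ for $k\geqslant2$. Summing over $k$ and using $a_{k+1}\leqslant2a_k$,
\begin{equation}\label{eq:regret}
\sum_{k,t}\big[a_k\ell_{k,t}(z_{k,t})+a_kS_k(z_{k,t})-\Gamma_{k,t}\big]\leqslant\tfrac12\|\theta-\theta_0\|^2+\sum_{k,t}a_k\big[\ell_{k,t}(\theta)+4\delta|\ell_{k,t}(\theta)|\big].
\end{equation}

On the right, convexity gives $\ell_{k,t}(\theta)\leqslant f_{\xi_{k,t}}(\theta)-f_{\xi_{k,t}}(x_{k,t})$. The map $u\mapsto u+4\delta|u|$ is increasing and the losses are non-negative, so
\[
\ell_{k,t}(\theta)+4\delta|\ell_{k,t}(\theta)|\leqslant(1+4\delta)f_{\xi_{k,t}}(\theta)-(1-4\delta)f_{\xi_{k,t}}(x_{k,t}).
\]
On the left, $a_k(z_{k,t}-x_{k,t})=B_k(x_{k,t}-y_k)$, so
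\[
a_k\E\,\ell_{k,t}(z_{k,t})=B_k\,\E\big[F(x_{k,t})-F(y_k)+D_F(y_k,x_{k,t})\big].
\]
Let $A=\sum_{k\leqslant K}a_k$. Taking expectations in Eq.~\eqref{eq:regret} and dividing by $m$,
\begin{equation}\label{eq:sum}
\sum_k\Big[B_k\big(\bar F_k-\E F(y_k)+P_k\big)+(1-4\delta)a_k\bar F_k\Big]\leqslant\frac{\|\theta-\theta_0\|^2}{2m}+(1+4\delta)AF(\theta)+\sum_kX_k .
\end{equation}
Lemma~\ref{lem:stab} and $a_{k+1}\leqslant2a_k$ give
\[
\sum_kX_k\leqslant\sum_{k\geqslant2}136La_k^2(P_k+Q_k)+6\delta\sum_ka_k\bar F_k+24\sigma^2a_KA .
\]
For $k\geqslant2$, the condition $\delta\leqslant1/20$ gives $B_k\geqslant\delta k^2/(512L)\geqslant136La_k^2$. Move the first two sums to the left of Eq.~\eqref{eq:sum}. By Eq.~\eqref{eq:jensen}, the $k$-th term on the left is then at least
\[
B_k\big(\bar F_k-Q_k-\E F(y_k)\big)+(1-10\delta)a_k\bar F_k\geqslant B_{k+1}\E F(y_{k+1})-B_k\E F(y_k).
\]
These terms telescope, with $B_1=0$, and we obtain
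\[
(1-10\delta)A\,\E F(y_{K+1})\leqslant\frac{\|\theta-\theta_0\|^2}{2m}+(1+4\delta)AF(\theta)+24\sigma^2a_KA .
\]
Eq.~\eqref{eq:main} follows from $1-10\delta\geqslant1/2$, $A\geqslant\delta K^2/(128L)$ and $48a_K\leqslant\delta K/L$. For $K=1$, only the first claim of Lemma~\ref{lem:stab} is used, so no type is needed and the last term is absent. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:thm}

In every run below, $mK\leqslant T$, so $\Lambda\leqslant2\log T$.

\emph{(i)} Take $\delta=1/20$, $\theta_0=0$, and
\[
m^\star=\Big\lceil\max\Big\{\frac{8r\log T}{\delta^2},\ 2\nu T,\ \frac{\sigma T^{3/2}}{LR}\Big\}\Big\rceil,\qquad m=\min\{m^\star,T\},\qquad K=\lfloor T/m\rfloor .
\]
Either $K=1$, or $m=m^\star$ and the assumptions of Proposition~\ref{prop:main} hold. Apply it with $\theta=\theta^\star$. Since $K\geqslant T/(2m)$, the second term of Eq.~\eqref{eq:main} is $O(mLR^2/T^2)$. The third term, when present, is at most $T\sigma^2/(mL)\leqslant mLR^2/T^2$. Finally, $mLR^2/T^2=O(\log(T)\Phi_T)$. If $\sigma=0$, then $m$ does not depend on $R$, and the same argument works from any $\theta_0$ with $\|\theta^\star-\theta_0\|$ in place of $R$.

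\emph{(ii)} Let $T'=2^I$, so that $T/(2J)\leqslant T'\leqslant T/J$. Since $J\geqslant2$, there are $I+1\leqslant J$ stages, and at most $T$ gradients are used. Fix a type and let
\[
m^\star=\max\Big\{\frac{8r\log T}{\delta^2},\ 2\nu T',\ \frac{\delta\sigma T'^{3/2}}{LR}\Big\}.
\]
If $m^\star>T'$, consider only the last stage, which has $K=1$. Its starting point is within $2R$ of $\theta^\star$, so $\E F(\hat\theta)\leqslant3F^\star+512LR^2/(\delta T')$.

Otherwise, let $i^\star$ be the first stage with $2^{i^\star}\geqslant m^\star$, so that $2^{i^\star}\leqslant2m^\star$. Proposition~\ref{prop:main} applies to each stage $i\geqslant i^\star$, conditionally on the earlier stages. Let $E_i$ be the expected loss after stage $i$. Take $\theta=\theta^\star$ at stage $i^\star$, and $\theta=\theta_0$ at later stages. This gives
\[
E_{i^\star}\leqslant\Big(1+\frac1J\Big)F^\star+\frac{1024\,m^\star LR^2}{\delta T'^2}+\frac{\delta T'\sigma^2}{2^{i^\star}L},
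\qquad
E_i\leqslant\Big(1+\frac1J\Big)E_{i-1}+\frac{\delta T'\sigma^2}{2^iL}\quad(i>i^\star).
\]
The terms in $\sigma^2$ sum to at most $2\delta T'\sigma^2/(m^\star L)\leqslant2m^\star LR^2/(\delta T'^2)$, and $(1+1/J)^J\leqslant3$.

In both cases,
\[
\E F(\hat\theta)\leqslant3F^\star+O\Big(\frac{LR^2\min\{m^\star,T'\}}{\delta T'^2}\Big).
\]
Since $1/\delta$ and $T/T'$ are $O(\log T)$, the last term is $O(\log^6(T)\Phi_T)$. \qed

\section{Lower Bounds}\label{app:lower}

We need a hard interpolating family whose gradients are small, both in absolute terms and relative to the loss.

\begin{lemma}\label{lem:hard}
Let $1\leqslant n\leqslant T$. In some dimension $d$, there are random non-negative convex $L$-smooth functions $h_1,\dots,h_n$, with a common zero in $\B$, such that
\begin{equation}\label{eq:small}
\|\nabla h_i(\theta)\|^2\leqslant\min\Big\{\frac{n^2L^2R^2}{16T^3},\ \frac{n}{4T}Lh_i(\theta)\Big\}\qquad\text{for all }i,\theta .
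\end{equation}
Moreover, any randomized algorithm that makes $T$ queries $(i,\theta)\mapsto(h_i(\theta),\nabla h_i(\theta))$ satisfies $\E\frac1n\sum_ih_i(\hat\theta)\geqslant c\,nLR^2/T^2$, for a universal $c>0$.
\end{lemma}

\begin{proof}
\emph{One block.}
Let $N=\lceil4T/n\rceil\leqslant5T/n$, $\Delta=N^{-3/2}/2$, $\tau=\Delta/12$, $u_0=N^{-1/2}/4$, and $b_j=N^{-1/2}-j\Delta$. Split the coordinates of $\R^{ND}$ into $N$ groups of size $D$. Let $v_j$ have independent uniform entries $\pm D^{-1/2}$ on group $j$, and zero elsewhere. These vectors are orthonormal. For $1\leqslant l\leqslant N$, define
\[
G_l(y)=\max\Big\{0,\ 2\|y\|-2,\ \max_{j\leqslant l}\,(b_j-v_j^\top y)\Big\},\qquad
M_l(y)=\min_{y'}\Big\{G_l(y')+\frac{\|y-y'\|^2}{2\tau}\Big\}.
\]
The function $G_l$ is convex and $2$-Lipschitz. Its Moreau envelope $M_l$ is therefore convex, $2$-Lipschitz and $(1/\tau)$-smooth. It satisfies $\max\{0,G_l-2\tau\}\leqslant M_l\leqslant G_l$, and the minimizing $y'$ is within $2\tau$ of $y$. In particular, $M_N$ vanishes at the unit vector $N^{-1/2}\sum_jv_j$.

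Call $y$ \emph{$l$-blind} if $|v_j^\top y|\leqslant\Delta\|y\|/16$ for all $j\geqslant l$. We claim that $G_N=G_l$ at every $y'$ within $3\tau=\Delta/4$ of such a point. If $\|y\|\leqslant4$, then $|v_j^\top y'|\leqslant\Delta/2$ for $j\geqslant l$, so the $l$-th affine piece dominates all later ones. If $\|y\|>4$, then $2\|y'\|-2\geqslant1+\|y'\|$ dominates every affine piece. This proves the claim. It follows that $M_N$ and $M_l$ agree near $y$, so they have the same value and gradient at $y$.

If $y$ is $N$-blind, the same two cases give $G_N(y)\geqslant b_N-\Delta/4$. Therefore
\begin{equation}\label{eq:blind}
M_N(y)\geqslant b_N-\Delta/4-2\tau\geqslant u_0 .
\end{equation}

\emph{The functions.}
Let $\eta(u)=u^2/(2u_0)$ on $[0,u_0]$ and $\eta(u)=u-u_0/2$ for $u\geqslant u_0$. Then $0\leqslant\eta'\leqslant1$ and $(\eta')^2\leqslant2\eta/u_0$. The function $\eta\circ M_N$ is convex, with smoothness constant at most $1/\tau+4/u_0\leqslant40N^{3/2}$. Its squared gradient norm is at most $\min\{4,\,32\sqrt N\,\eta\circ M_N\}$.

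Take $n$ independent copies $M^{(i)}_N$, with vectors $v_{i,j}$, acting on disjoint blocks $\theta_{(i)}$ of $\theta\in\R^{nND}$. Set
\[
h_i(\theta)=\frac{LR^2}{40nN^{3/2}}\ \eta\Big(M^{(i)}_N\big(\sqrt n\,\theta_{(i)}/R\big)\Big).
\]
These functions are convex and $L$-smooth, with a common zero of norm $R$. They satisfy $\|\nabla h_i\|^2\leqslant\min\{L^2R^2/(400nN^3),\,Lh_i/N\}$, which implies Eq.~\eqref{eq:small}.

\emph{The algorithm.}
Fix its random seed. Consider a truncated run, in which the $l$-th query to $h_i$ is answered with $M^{(i)}_{\min\{l,N\}}$ in place of $M^{(i)}_N$. For $l\leqslant N$, let $y_{i,l}=\sqrt n\,\theta_{(i)}/R$, where $\theta$ is the $l$-th point at which $h_i$ is queried in this run, or the output if there is no such query.

The vector $y_{i,l}$ is computed without using $(v_{i,j})_{j\geqslant l}$, so it is independent of them. By Hoeffding's inequality and a union bound, all the $y_{i,l}$ are $l$-blind with probability at least $1-2nN^2\exp(-D\Delta^2/512)$. Choose $D$ so that this is at least $1/2$.

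On this event, the truncated run and the true run coincide, by induction on the queries. At most $T/N\leqslant n/4$ indices receive $N$ queries or more. For every other index, the rescaled output block is $y_{i,N}$. By Eq.~\eqref{eq:blind} and $\eta(u_0)=u_0/2$,
\[
h_i(\hat\theta)\geqslant\frac{LR^2}{320\,nN^2}\geqslant\frac{nLR^2}{8000\,T^2}.
\]
The lemma follows with $c=3/64000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The sequence $\zeta_r=\sigma_rR/\sqrt T+\nu_rLR^2/T$ is non-increasing. Let $n$ be the smallest $r\leqslant T$ with $\zeta_r\leqslant rLR^2/T^2$, or $n=T$ if there is none. In both cases, $\inf_r\Phi_T(r,\sigma_r,\nu_r)\leqslant2nLR^2/T^2$. Let $P$ be uniform on $\{1,\dots,n\}$, with the losses $h_i$ of Lemma~\ref{lem:hard}. It remains to check the types.

For $r\geqslant n$, the canonical basis of $\R^n$ scaled by $\sqrt n$ is an $r$-frame, so $W_r=0$. For $r<n$,
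\[
\zeta_r\geqslant\zeta_{n-1}>\frac{(n-1)LR^2}{T^2}\geqslant\frac{nLR^2}{2T^2}.
\]
Thus $\sigma_r\geqslant nLR/(4T^{3/2})$ or $\nu_r\geqslant n/(4T)$. In either case, Eq.~\eqref{eq:small} gives Eq.~\eqref{eq:type} with $V=0$.
\end{proof}

\section{Smooth Data: Proof of Theorem~\ref{thm:sobolev}}\label{app:smooth}

Here $C$ denotes constants that depend only on $s,p,b,H$. Partition $[0,1]^p$ into $M^p$ cubes of side $1/M$.

\paragraph{Upper bound.}
Let $\mathcal V$ be the space of functions that are polynomials of degree less than $s$ on each cube, and let $\varphi$ list a basis of $\mathcal V$ that is orthonormal in $L^2(P)$. Norms on polynomials of bounded degree on the unit cube are equivalent. By rescaling and the lower bound on the density,
\[
\|\varphi(\xi)\|^2=\sup_{v\in\mathcal V\setminus\{0\}}\frac{v(\xi)^2}{\E[v^2]}\leqslant CM^p .
\]
So $\varphi$ is an $r$-frame with $r=\lceil CM^p\rceil$.

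The Bramble--Hilbert lemma \citep[Lemma~4.3.8]{brenner2008} states that, on a cube $Q$ of side $1/M$, every $u\in W^{s,2}(Q)$ admits a polynomial $v$ of degree less than $s$ with
\[
\int_Q(u-v)^2\leqslant CM^{-2s}\sum_{|\beta|=s}\int_Q(\partial^\beta u)^2 .
\]
Sum this over the cubes and over the $d$ coordinates of the gradient. With the upper bound on the density, we get $W_r(\theta)^2\leqslant CM^{-2s}\mathcal N_s(\theta)$.

A problem in the absolute class is therefore of type $(r,CLRM^{-s},0)$, and we choose $M=\lfloor T^{3/(2s+2p)}\rfloor$. A problem in the relative class is of type $(r,0,CM^{-2s})$, and we choose $M=\lfloor T^{1/(2s+p)}\rfloor$. In both cases $\Phi_T\leqslant CLR^2/T^\alpha$, and Theorem~\ref{thm:upper} applies.

\paragraph{Lower bound.}
Let $M=\lfloor\min\{T^{1/p},T^{3/(2s+2p)}\}\rfloor$ for the absolute class, and $M=\lfloor T^{1/(2s+p)}\rfloor$ for the relative class. Then $n=M^p$ satisfies $n\leqslant T$ and $n/T^2\geqslant2^{-p}T^{-\alpha}$.

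Let $P$ be uniform. Fix a non-zero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^p$, and a constant $c_0\in(0,1]$. For $\xi$ in the $i$-th cube, with lower corner $o_i$, set
\[
f_\xi=c_0\,\chi\big(M(\xi-o_i)\big)\,h_i,
\]
where the $h_i$ come from Lemma~\ref{lem:hard}. With $C_\chi=\sum_{|\beta|=s}\int(\partial^\beta\chi)^2$,
\[
F=c_0\Big(\int\chi\Big)\frac1n\sum_ih_i,\qquad
\mathcal N_s=c_0^2C_\chi M^{2s}\,\frac1n\sum_i\|\nabla h_i\|^2 .
\]
For the absolute class, $M^{2s+2p}\leqslant T^3$ and Eq.~\eqref{eq:small} give $\mathcal N_s\leqslant c_0^2C_\chi L^2R^2$. For the relative class, $M^{2s+p}\leqslant T$ and Eq.~\eqref{eq:small} give $\mathcal N_s\leqslant c_0C_\chi LF/\int\chi$. The problem thus belongs to the class once $c_0$ is small enough, depending only on $s,p,H$.

A query to $f_\xi$ can be simulated by one query to the corresponding $h_i$. Lemma~\ref{lem:hard} therefore shows that, for every active algorithm, $\E F(\hat\theta)$ is at least a positive constant times $nLR^2/T^2\geqslant2^{-p}LR^2/T^\alpha$. \qed

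\end{document}
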